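# When Is Maximum Entropy Collaborative Filtering Distribution-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The collaborative filtering method of Huang and Jebara maximizes entropy subject to concentration inequalities that hold for every rating model. This article asks whether the estimate inherits that guarantee: does it always approach the estimate that exact user and item averages would give? The answer depends only on the convex hull of the feature vectors. If the hull is a parallelotope, the excess log-loss with $m$ ratings per user and item is $\tilde O(m^{-1/4})$ for every rating model, and this rate is attained. For every other hull the method is inconsistent, even on a fixed model from its own exponential family. This includes the original features on any scale with three or more levels. Within the family, finite parameter moments of order $1/2$ restore consistency, and that order cannot be lowered.

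## 1 INTRODUCTION

This article determines when the concentration of rating statistics carries over to the predictions built from them. Huang and Jebara (2010) show that, when users and items are sampled *iid*, the training averages of bounded features lie close to their expected query averages. They then predict with the maximum entropy (Maxent) distribution that respects these bounds. The natural target of this procedure is the Maxent distribution that matches the expected query averages exactly. Since the bounds shrink to zero for every rating model, one might expect the estimate to reach its target for every rating model.

We prove that this is true if and only if the convex hull of the feature vectors is a parallelotope, that is, an affine image of a cube. The method is therefore distribution-free for like/dislike data, or when only mean ratings are constrained. It loses this property when a variance feature is added, or when full histograms are constrained on a three-level scale.

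Earlier guarantees depend on the size of the dual parameters. Dudík et al. (2007) bound the excess loss of relaxed Maxent by the slack times the norm of a comparison parameter, but the target here need not have finite parameters. For scalar entries, Lyu and Mukherjee (2024) prove quantitative continuity of the maximum entropy matrix in its margins. They assume *tame* margins, meaning uniformly bounded parameters, a condition in the line of Chatterjee et al. (2011). Our positive result needs no such condition. Our negative result shows that, for vector features outside the parallelotope case, some condition is unavoidable.

There are related phenomena in other areas. Binary images determined by their row and column sums obey square-root stability bounds (Alpers & Brunetti, 2007; van Dalen, 2011), whereas tables with three layers can encode arbitrary linear programs (De Loera & Onn, 2006). Dual solutions can fail to exist under pairwise marginal constraints (Gladkov et al., 2020). The closest relative of our counterexample is the non-optimal, cyclically monotone three-marginal transport plan of Petrache (2019). Both use an infinite chain of cancelling perturbations with geometrically decreasing masses. Petrache's chain is enforced by infinite costs. Ours is realized in a strictly positive model with finitely many ratings, for every polytope other than a parallelotope.

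## 2 PROBLEM DESCRIPTION AND RESULTS

Ratings take values in $\{1,\dots,K\}$. Fix a nonconstant feature map $f:\{1,\dots,K\}\to[0,1]^d$ and a prior $p_0$ with smallest entry $p_{\min}>0$. The *feature polytope* is
$$P=\operatorname{conv}\{f(1),\dots,f(K)\}.$$
We assume that $f$ is injective. This loses nothing, because Maxent divides mass among ratings with equal features in proportion to $p_0$, so such ratings can be merged. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $c,C$ are positive constants depending only on $f$ and $p_0$.

### 2.1 Assumptions

A *rating model* consists of a user distribution, an item distribution and conditional probabilities $p(x|u,v)$. Users $u_1,\dots,u_M$ and items $v_1,\dots,v_N$ are drawn independently. Given these, the ratings $x_{ij}$ are independent with laws $p_{ij}=p(\cdot|u_i,v_j)$.

Independently of everything else, each pair $(i,j)$ enters the training set $T$ with probability $\pi$, the query set $Q$ with probability $\pi$, and neither otherwise. User $i$ has $m_i$ training pairs and $\hat m_i$ query pairs. The corresponding counts for item $j$ are $n_j$ and $\hat n_j$.

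For a confidence parameter $\delta$, put
$$m=\pi\min(M,N),\qquad \eta=\sqrt{\frac{\ln(2/\delta)}{m}}.$$
We consider any sequence of problems with
$$(M+N)\delta\to0,\qquad \eta\to0. \tag{1}$$
The first condition makes all the concentration inequalities hold simultaneously, and the second makes their widths vanish. For example, $\delta=(M+N)^{-2}$ works whenever $m/\ln(M+N)\to\infty$. "With high probability" means with probability tending to one under (1).

### 2.2 Maximum Entropy and Its Target

Let $\mu_i$ and $\nu_j$ be the averages of $f$ over the training ratings of user $i$ and item $j$. For an array $q=(q_{ij})_{(i,j)\in Q}$ of rating distributions, let $\bar\mu_i(q)$ and $\bar\nu_j(q)$ be the averages of $\mathbb E_{q_{ij}}f$ over the corresponding query pairs. Write $\operatorname{avg}$ for the mean over $Q$, and define
$$D(q\|q')=\operatorname{avg}\mathrm{KL}(q_{ij}\|q'_{ij}),\qquad J(q)=\operatorname{avg}\mathrm{KL}(q_{ij}\|p_0).$$

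The estimate $\hat p$ of Huang and Jebara minimizes $J$ over
$$\Delta=\{q:\ \|\bar\mu_i(q)-\mu_i\|_\infty\le\alpha_i,\ \ \|\bar\nu_j(q)-\nu_j\|_\infty\le\beta_j\ \ \text{for all } i,j\},$$
where
$$\alpha_i=\sqrt{\frac{\ln(2/\delta)}{2m_i}}+\sqrt{\frac{(m_i+\hat m_i)\ln(2/\delta)}{2m_i\hat m_i}} \tag{2}$$
and $\beta_j$ is defined in the same way from $n_j,\hat n_j$. The *target* $p^\star$ minimizes $J$ under the exact constraints $\bar\mu_i(q)=\bar\mu_i(p)$ and $\bar\nu_j(q)=\bar\nu_j(p)$.

For $\theta\in\mathbb R^d$, let
$$g_\theta(x)=p_0(x)e^{\langle\theta,f(x)\rangle}/Z(\theta).$$
An array is *additive* if it has the form $g^{a,b}_{ij}=g_{a_i-b_j}$. A rating model is additive if $p(\cdot|u,v)=g_{a(u)-b(v)}$. The expected query log-loss of an array is
$$L(q)=\operatorname{avg}\sum_x p_{ij}(x)\ln\frac1{q_{ij}(x)}.$$

By Maxent duality (Della Pietra et al., 1997), applied on $\{1,\dots,K\}^Q$, the target lies in the closure of the additive arrays and satisfies
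$$L(p^\star)=\inf_{a,b}L(g^{a,b}),\qquad D(p^\star\|g^{a,b})=L(g^{a,b})-L(p^\star). \tag{3}$$
In particular, $p^\star=p$ whenever the model is additive. With high probability $\hat p$ exists and is additive (Appendix A). Thus $D(p^\star\|\hat p)$ is its excess log-loss over the best additive predictions for the queries.

### 2.3 Consistency

**Theorem 1.** *Suppose that $P$ is a parallelotope. With high probability, uniformly over all rating models,*
$$D(p^\star\|\hat p)\le C\sqrt\eta=C\left(\frac{\ln(2/\delta)}{m}\right)^{1/4}.$$
*When $M=N$, there is a fixed rating model for which $D(p^\star\|\hat p)\ge c\sqrt\eta$ with high probability.*

The proof appears in Appendix B. Its main step shows that any additive array can be replaced by one with parameters of size $O(R)$ at a cost of $O(1/R)$ in log-loss. Clipping does not achieve this, since it erases the differences between large parameters. Instead, we contract the parts of each coordinate axis where few parameters lie.

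For every other polytope, convergence can fail altogether.

**Theorem 2.** *Suppose that $P$ is not a parallelotope. There is a fixed additive rating model, with countably many user and item types, for which $p^\star=p$ on every sample but*
$$\operatorname{avg}\|\hat p_{ij}-p_{ij}\|\ge c,\qquad D(p^\star\|\hat p)\ge c$$
*with high probability. Its parameters satisfy*
$$\Pr(\|a(u)\|>t)+\Pr(\|b(v)\|>t)\le Ct^{-1/2}\qquad\text{for all } t>0.$$

Appendix C gives the proof. These parameters have finite moments of every order below $1/2$. The next theorem, proved in Appendix D, shows that this is the exact threshold.

**Theorem 3.** *Let $P$ be arbitrary. If the rating model is fixed and additive, with $\mathbb E\min(\|a(u)\|,\|b(v)\|)<\infty$, then $D(p\|\hat p)\to0$ in probability. The condition holds whenever $\mathbb E\|a(u)\|^{1/2}$ and $\mathbb E\|b(v)\|^{1/2}$ are finite.*

#### 2.3.1 Feature Functions

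Call a feature map *distribution-free* if $D(p^\star\|\hat p)\to0$ in probability for every rating model.

**Corollary 4.** *A feature map is distribution-free if and only if $P$ is a parallelotope.*

A single feature gives a segment, as does any feature set with $K=2$, so these choices are distribution-free. For $K\ge3$, the linear and quadratic features together give a polygon with at least three edge directions, so they are not.

Any feature set containing all the indicators $I(x=k)$ gives a simplex of dimension $K-1$. The set used by Huang and Jebara is of this kind, and it fails for every $K\ge3$. More generally, counting vertices shows that distribution-free features must have $\dim P\le\log_2K$.

## 3 A THREE-STAR EXAMPLE

This section describes the model of Theorem 2 informally for $K=3$, indicator features and a uniform prior.

A user has a level $n\in\mathbb Z$ and scores the three ratings by a permutation of $(0,h_n,2h_n)$. An item at level $n$ strongly penalizes one rating. Of the other two, it favors a default over an alternative by an amount $t_n$, where
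$$2h_n<t_n<h_{n+1}.$$
Ratings are drawn from a sharp softmax of the summed scores. Hence a user who prefers the item's alternative nearly always gives the default if she is at level $n$, and the alternative if she is at level $n+1$.

Now reverse some of these outcomes at random. For a user at a nonzero level, three kinds of reversal can be arranged in a cycle, such as $1\to2$, $2\to3$ and $3\to1$, so that her histogram is unchanged.

For an item, one ranking prefers its alternative by two steps and two rankings prefer it by one step. A reversal at one user level can therefore be balanced by two reversals of half the mass at the next level out. The masses halve as the chain moves outward, so their total is finite.

The result is a second model with the same population histograms and larger entropy. In Appendix C the two models differ on about 4% of all user–item pairs. On a finite matrix the chain must stop, and exact constraints rule out the second model. The relaxed constraints admit it for the same reason that they admit the truth, and Maxent is pulled away from the truth.

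## 4 DISCUSSION

Distribution-free constraints yield a distribution-free Maxent estimate exactly when the feature polytope is a parallelotope. In that case each edge direction can be rescaled separately. Otherwise, a linear relation among three or more edge directions allows the parameters to be forced to grow geometrically.

Huang and Jebara suggest taking the empirical rating frequencies as the prior. Theorem 2 persists under that choice for their feature set, as noted at the end of Appendix C. They also tune $\delta$ by validation. Our results cover the values in (1), for which their inequalities make the truth feasible with high probability. We make no claim for larger $\delta$.

## References

Alpers, A., & Brunetti, S. (2007). Stability results for the reconstruction of binary pictures from two projections. *Image and Vision Computing*, *25*, 1599–1608.

Chatterjee, S., Diaconis, P., & Sly, A. (2011). Random graphs with a given degree sequence. *Annals of Applied Probability*, *21*, 1400–1435.

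De Loera, J., & Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, *17*, 806–821.

Della Pietra, S., Della Pietra, V., & Lafferty, J. (1997). Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *19*, 380–393.

Dudík, M., Phillips, S., & Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, *8*, 1217–1260.

Gladkov, N., Kolesnikov, A., & Zimin, A. (2020). The multistochastic Monge–Kantorovich problem. arXiv:2008.07926.

Huang, B., & Jebara, T. (2010). Collaborative filtering via rating concentration. *Proceedings of AISTATS 2010*.

Lyu, H., & Mukherjee, S. (2024). Large random matrices with given margins. arXiv:2407.14942.

Petrache, M. (2019). Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows. arXiv:1903.09817.

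van Dalen, B. (2011). *Discrete tomography with two directions*. Doctoral dissertation, Leiden University.

## A Concentration and Duality

By (1), eventually $\ln(M+N)/m\le\eta^2\to0$. Chernoff's inequality then shows that, with high probability, all the counts $m_i,\hat m_i,n_j,\hat n_j$ lie between $1/2$ and $3/2$ times their means. We work on this event throughout. It implies
$$|Q|\ge\pi MN/2,\qquad \alpha_i,\beta_j\le3\eta,$$
and also $\alpha_i,\beta_j\ge\eta/2$ when $M=N$.

Call $q(x|u,v)$ a *twin* of $p$ if $\mathbb E_{q(\cdot|u,v)}f-\mathbb E_{p(\cdot|u,v)}f$ has mean zero over $v$ for each $u$, and mean zero over $u$ for each $v$. Every model is its own twin. We also write $q$ for the array $q(\cdot|u_i,v_j)$.

**Lemma 5.** *If $q$ is a twin of $p$, then with high probability, for all $i$ and $j$,*
$$\|\bar\mu_i(q)-\mu_i\|_\infty\le\tfrac23\alpha_i,\qquad \|\bar\nu_j(q)-\nu_j\|_\infty\le\tfrac23\beta_j.$$

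*Proof.* Condition on $T$, $Q$ and $u_i$. Each coordinate of $\bar\mu_i(q)-\mu_i$ has mean zero and is a sum of independent terms, one per item. There are $m_i$ terms with range $1/m_i$ and $\hat m_i$ terms with range $1/\hat m_i$.

By Hoeffding's inequality, its absolute value exceeds the second summand of (2) with probability at most $\delta$. Since $m_i\le3\hat m_i$, that summand is at most twice the first, and hence at most $\frac23\alpha_i$. Items are treated in the same way. The union bound costs $d(M+N)\delta\to0$. □

Define
$$\operatorname{pen}(a,b)=\operatorname{avg}\,(\alpha_i\|a_i\|+\beta_j\|b_j\|).$$
The next lemma is the argument of Dudík et al. (2007) in the present setting.

**Lemma 6.** *With high probability, $\hat p=g^{\hat a,\hat b}$ for parameters that satisfy, for all $a,b$,*
$$L(\hat p)+\tfrac13\operatorname{pen}(\hat a,\hat b)\le L(g^{a,b})+\tfrac53\operatorname{pen}(a,b).$$

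*Proof.* Apply Lemma 5 with $q=p$. Mixing $p$ with a small amount of $p_0$ gives a positive, strictly feasible array. By Slater's condition, $\hat p=g^{\hat a,\hat b}$, where $(\hat a,\hat b)$ minimizes the dual objective
$$\operatorname{avg}\big[\ln Z(a_i-b_j)-\langle a_i,\mu_i\rangle+\langle b_j,\nu_j\rangle\big]+\operatorname{pen}(a,b).$$
Replacing $\mu_i,\nu_j$ by $\bar\mu_i(p),\bar\nu_j(p)$ turns the first term into $L(g^{a,b})$ plus a constant. By Lemma 5, the replacement changes that term by at most $\frac23\operatorname{pen}(a,b)$. Comparing the objective at $(\hat a,\hat b)$ and at $(a,b)$ gives the inequality. □

## B Parallelotope Proof

The contraction comes from the covering argument behind the Hardy–Littlewood maximal inequality.

**Lemma 7.** *Let $\lambda$ be a finitely supported probability measure on $\mathbb R$, and let $R>0$. There is a nondecreasing, 1-Lipschitz map $\phi:\mathbb R\to[0,2R]$ such that, for all $s<t$,*
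$$\phi(t)-\phi(s)=t-s\qquad\text{or}\qquad\phi(t)-\phi(s)\ge R\,\lambda([s,t]).$$

*Proof.* Let $G$ be the union of all bounded open intervals $I$ with $|I|<R\lambda(I)$. This open set contains the support of $\lambda$. Any compact subset of $G$ is covered by finitely many such intervals, with no point in more than two of them. Hence $|G|\le2R$. Set $\phi(t)=|G\cap(-\infty,t]|$.

If $[s,t]\subset G$, the first alternative holds. Otherwise, each component $S$ of $G\cap[s,t]$ has an endpoint outside $G$. Every bounded open interval $I$ containing the closure of $S$ then has $|I|\ge R\lambda(I)\ge R\lambda(S)$. Thus $|S|\ge R\lambda(S)$, and summing over the components gives the second alternative. □

Given real numbers $a_1,\dots,a_M,b_1,\dots,b_N$, let $\lambda$ place mass $1/(2M)$ at each $a_i$ and mass $1/(2N)$ at each $b_j$. Let $\lambda_{ij}$ be the mass of the closed interval between $a_i$ and $b_j$.

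**Lemma 8.** *With high probability, simultaneously for all such numbers and all $s\ge m^{-1/2}$, the fraction of pairs in $Q$ with $\lambda_{ij}\le s$ is at most $616s$.*

*Proof.* A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$. By a union bound, with probability at least $1-2^{-(M+N)}$, all sets $A$ of users and $B$ of items satisfy
$$|Q\cap(A\times B)|\le6\pi|A||B|+2(M+N).$$

We may assume $s\le1$. List the $M+N$ numbers in increasing order, and give each a position equal to the total mass listed up to and including it. If $\lambda_{ij}\le s$, the positions of $a_i$ and $b_j$ differ by at most $s$. Both then lie in a window $[ks,(k+2)s]$ for some integer $0\le k<1/s$.

There are at most $2/s$ windows. Each contains at most $4sM+1\le5sM$ users and at most $5sN$ items. Since $M+N\le2\pi MN/m\le2\pi MNs^2$, the number of pairs in question is at most
$$\frac2s(150+4)\pi MNs^2\le616s|Q|.\qquad\square$$

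*Proof of Theorem 1, upper bound.* An affine change of feature coordinates preserves the additive arrays and transforms their parameters linearly. We may therefore construct the comparison array in coordinates where $P=[0,1]^{d'}$, at the cost of a constant factor in its penalty. Let $\gamma$ be the smallest nonzero value among the numbers $f_k(x)$ and $1-f_k(x)$.

First consider shrinking one coordinate of a parameter $\theta$. Suppose that $\theta_k\ge0$. Since $P$ is a cube, some rating $x^*$ has $f_l(x^*)=I(\theta_l\ge0)$ for every $l$. Every rating $y$ with $f_k(y)<1$ satisfies
$$g_\theta(y)\le\frac{g_\theta(y)}{g_\theta(x^*)}\le\frac{p_0(y)}{p_{\min}}e^{-\gamma\theta_k}.$$
Consequently, for every rating $x$,
$$\frac{\partial}{\partial\theta_k}\ln g_\theta(x)=f_k(x)-\mathbb E_{g_\theta}f_k\le1-\mathbb E_{g_\theta}f_k\le\frac{e^{-\gamma\theta_k}}{p_{\min}}.$$
Integrate this bound, and argue symmetrically for negative $\theta_k$. Replacing $\theta_k$ by any $\theta_k'$ between $0$ and $\theta_k$ then raises $-\ln g_\theta(x)$ by at most
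$$\frac{e^{-\gamma|\theta'_k|}}{\gamma p_{\min}}, \tag{4}$$
whatever the other coordinates are.

Now take any $(a,b)$, and let $R=\eta^{-1/2}\le\sqrt m$. For each coordinate $k$ in turn, form $\lambda$ from the numbers $a_{ik},b_{jk}$ and replace these numbers by their images under the map of Lemma 7.

The difference $a_{ik}-b_{jk}$ is either unchanged, or moves toward zero while keeping magnitude at least $R\lambda_{ij}$. By (4) and Lemma 8, $L$ rises by at most
$$C\operatorname{avg}e^{-\gamma R\lambda_{ij}}\le C\sum_{n\ge1}e^{-\gamma(n-1)}\frac nR\le\frac CR.$$

After all coordinates have been treated, the parameters have norm at most $CR$, so their penalty is at most $C\eta R$. Apply Lemma 6 to them and take the infimum over the original $(a,b)$. By (3),
$$D(p^\star\|\hat p)+\tfrac13\operatorname{pen}(\hat a,\hat b)\le C\sqrt\eta. \tag{5}$$
None of the probability bounds used depends on the rating model. □

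*Proof of Theorem 1, lower bound.* Let $f(x^-)$ and $f(x^+)$ be the endpoints of an edge of $P$, and put $e=f(x^+)-f(x^-)$. Choose $z$ so that $\langle z,\cdot\rangle$ is maximized over $P$ exactly on that edge. Let $u$ and $v$ be uniform on $[0,1]$, with rating $x^+$ if $u>v$ and $x^-$ otherwise.

The parameters $a_i=t^2z+tu_ie$ and $b_j=tv_je$ have loss tending to zero as $t\to\infty$, almost surely. Hence $L(p^\star)=0$ and $D(p^\star\|\hat p)=L(\hat p)$.

Since $\hat p$ is additive, its log-odds of $x^+$ against $x^-$ equal $y_i-y'_j$, where
$$y_i=\langle\hat a_i,e\rangle+\ln\frac{p_0(x^+)}{p_0(x^-)},\qquad y'_j=\langle\hat b_j,e\rangle.$$
By (5) and $\alpha_i,\beta_j\ge\eta/2$,
$$\operatorname{avg}(|y_i|+|y'_j|)\le C/\sqrt\eta. \tag{6}$$

Let $w=\kappa\sqrt\eta$ for a small constant $\kappa$. Put $\psi(u)=\max(0,\min(u,1-u))$ and
$$W(u,v)=\operatorname{sgn}(u-v)\,I(|u-v|\le w)\,\psi(u)\psi(v),\qquad W_{ij}=W(u_i,v_j).$$
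The loss at $(i,j)$ is at least $\ln(1+e^{-s})$ with $s=\operatorname{sgn}(u_i-v_j)(y_i-y'_j)$. Since $\ln(1+e^{-s})\ge\ln2-s/2$ and $|W|\le1$,
$$L(\hat p)\ge(\ln2)\operatorname{avg}|W_{ij}|-\tfrac12\operatorname{avg}W_{ij}(y_i-y'_j). \tag{7}$$

The function $\psi$ is 1-Lipschitz and at most $1/2$. Therefore $|\mathbb E_vW(u,v)|\le w^2/2$ and $\mathbb E_vW(u,v)^2\le w$, and likewise with $u$ and $v$ exchanged. By Bernstein's inequality, with high probability every row and column mean of $W_{ij}$ and of $|W_{ij}|$ over $Q$ is within
$$C(\eta\sqrt w+\eta^2)=o(\eta)$$
of its conditional expectation.

In particular, every row and column mean of $W_{ij}$ has magnitude at most $w^2$. Also, users with $u_i\in[1/3,2/3]$ have $\mathbb E_v|W(u_i,v)|\ge w/6$ and, with high probability, account for a constant fraction of $Q$. So $\operatorname{avg}|W_{ij}|\ge cw$.

Equations (6) and (7) now give $L(\hat p)\ge(c\kappa-C\kappa^2)\sqrt\eta$, with $c$ and $C$ independent of $\kappa$. A sufficiently small $\kappa$ completes the proof. □

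## C Inconsistency Proof

**Lemma 9.** *If the distinct edge directions of a polytope are linearly independent, then it is a parallelotope.*

*Proof.* The edge directions span the direction space of the polytope. Choose affine coordinates in which they are the axes. For a sign vector $\varsigma$, let $y$ be a vertex maximizing $\langle\varsigma,\cdot\rangle$. An edge leaving $y$ along axis $k$ must point in direction $-\varsigma_k$. The polytope lies in the cone generated at $y$ by these edges, so $y$ maximizes every signed coordinate $\varsigma_ky_k$ separately. The polytope thus contains every corner of its bounding box. □

*Proof of Theorem 2.* We construct an additive model and a twin with a smaller value of $J$.

**Step 1: the edges.** By Lemma 9, there are $r\ge3$ pairwise nonparallel edges of $P$ whose directions form a minimal dependent set. Label the endpoints of edge $l$ as $f(x_l^-)$ and $f(x_l^+)$, and choose $\omega_l>0$, so that
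$$e_l=\omega_l\big(f(x_l^+)-f(x_l^-)\big)\qquad\text{satisfy}\qquad\sum_{l=1}^re_l=0.$$
Up to scale, this is their only linear relation. Put $\rho=r-1\ge2$. There are then vectors $s_k$ with
$$\langle s_k,e_k\rangle=\rho,\qquad\langle s_k,e_l\rangle=-1\quad(l\ne k).$$
Choose $z_l$ so that $\langle z_l,\cdot\rangle$ is maximized over $P$ exactly on edge $l$. In particular, $\langle z_l,e_l\rangle=0$.

**Step 2: the model.** For $n\in\mathbb Z$, set
$$h_n=\rho^n(2+\arctan n),\qquad t_n=\tfrac12(\rho h_n+h_{n+1}),$$
so that $0<\rho h_n<t_n<h_{n+1}$.

User and item types are triples in $\{1,\dots,r\}\times\{\pm1\}\times\mathbb Z$, whose last entry is the *level*. Their probabilities and parameters are
$$\begin{aligned}
u&=(k,\sigma,n): & \Pr(u)&\propto\rho^{-|n|/2}, & a(u)&=\Lambda\,\sigma h_ns_k,\\
v&=(l,\tau,n): & \Pr(v)&\propto\rho^{-|n+1/2|/2}, & b(v)&=\Lambda\,(\tau t_ns_l/\rho-Bh_{n+1}z_l).
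\end{aligned}$$
The positive constants $B$ and $\Lambda$ are chosen below. Let $p(\cdot|u,v)=g_{a(u)-b(v)}$, so that $p^\star=p$. Parameters at level $n$ have norm at most $C\rho^n$, which gives the stated tail bound.

**Step 3: the links.** For an item $v=(l,\tau,n)$, consider the two user levels $n$ and $n+1$. Call the one of smaller absolute value $n_{\rm in}$ and the other $n_{\rm out}$. Link $v$ to

- the single user type $(l,\tau,n_{\rm in})$, and
- the $\rho$ user types $(k,-\tau,n_{\rm out})$ with $k\ne l$.

Let $u$ be a linked user, at level $n'$. The vector $(a(u)-b(v))/\Lambda$ equals $Bh_{n+1}z_l$ plus a vector of norm at most $Ch_{n+1}$, with $C$ independent of $B$. Fix $B$ so large that, on every link, each rating maximizing $\langle a(u)-b(v),f(x)\rangle$ has its feature vector on edge $l$.

For the two kinds of link, respectively,
$$\tau\langle a(u)-b(v),e_l\rangle/\Lambda=\rho h_{n'}-t_n\qquad\text{or}\qquad h_{n'}-t_n.$$
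Both expressions are negative if $n'=n$ and positive if $n'=n+1$. Define the sign of the link by
$$\xi=\tau\ \text{ if } n'=n,\qquad \xi=-\tau\ \text{ if } n'=n+1.$$
The unique maximizing rating is then $x_l^{-\xi}$. As a maximizer, it has probability at least $p_0(x_l^{-\xi})\ge p_{\min}$. Its probability tends to one as $\Lambda\to\infty$.

**Step 4: the twin.** Let $q=p$ on unlinked pairs. On each link, obtain $q(\cdot|u,v)$ by moving probability
$$\epsilon_{uv}=\frac{\kappa\,\omega_l\,\rho^{-|n'|}}{\Pr(u)\Pr(v)}$$
from $x_l^{-\xi}$ to $x_l^{\xi}$. On links, $\Pr(u)\Pr(v)\ge c\rho^{-|n'|}$. We can therefore fix $\kappa>0$, independently of $\Lambda$, so that every $\epsilon_{uv}\le p_{\min}$. Then $q$ is a valid rating model, and on each link
$$\Pr(u)\Pr(v)\big(\mathbb E_{q(\cdot|u,v)}f-\mathbb E_{p(\cdot|u,v)}f\big)=\kappa\,\xi\,\rho^{-|n'|}e_l. \tag{8}$$

To show that $q$ is a twin, we check that (8) sums to zero over the links of each type. For an item, the inner link and the $\rho$ outer links have opposite signs, and $\rho^{-|n_{\rm in}|}=\rho\cdot\rho^{-|n_{\rm out}|}$. For a user $(k,\sigma,n')$, there are three cases.

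- If $n'>0$, she is linked to $(k,\sigma,n')$ and to $(l,-\sigma,n'-1)$ for all $l\ne k$. Every link has $\xi=\sigma$, so the sum is a multiple of $\sum_le_l=0$.
- If $n'<0$, she is linked to $(k,\sigma,n'-1)$ and to $(l,-\sigma,n')$ for all $l\ne k$. Every link has $\xi=-\sigma$, so the sum again vanishes.
- If $n'=0$, she is linked only to $(k,\sigma,0)$ and $(k,\sigma,-1)$. These links have opposite signs and cancel.

**Step 5: the entropy gap.** On a link, abbreviate $x=x_l^{-\xi}$, $y=x_l^{\xi}$ and $\epsilon=\epsilon_{uv}$. As $\Lambda\to\infty$, the difference
$$\mathrm{KL}(p(\cdot|u,v)\|p_0)-\mathrm{KL}(q(\cdot|u,v)\|p_0) \tag{9}$$
converges to
$$\ln\frac1{p_0(x)}-(1-\epsilon)\ln\frac{1-\epsilon}{p_0(x)}-\epsilon\ln\frac{\epsilon}{p_0(y)}\ \ge\ \epsilon\ln\frac1{p_0(x)}>0,$$
where the first inequality uses $\epsilon\le p_0(y)$. The difference (9) vanishes off the links and is bounded in magnitude by $\ln(1/p_{\min})$. By bounded convergence, we can fix a finite $\Lambda$ for which its mean over $(u,v)$ is a constant $\Gamma>0$.

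**Step 6: the estimate.** Given $Q$, the quantity $J(p)-J(q)$ is an average of bounded terms with mean $\Gamma$. Two terms are independent unless they share a user or an item, so its variance is $O(1/M+1/N)$. By Lemma 5, $q\in\Delta$ with high probability. Hence, with high probability,
$$J(\hat p)\le J(q)\le J(p)-\Gamma/2.$$

The function $\mathrm{KL}(\cdot\|p_0)$ is bounded and uniformly continuous on the simplex. There is thus a constant $C$ such that
$$J(p)-J(\hat p)\le\Gamma/4+C\operatorname{avg}\|\hat p_{ij}-p_{ij}\|.$$
It follows that $\operatorname{avg}\|\hat p_{ij}-p_{ij}\|\ge\Gamma/(4C)$. Pinsker's and Jensen's inequalities then give $D(p\|\hat p)\ge c$. □

*The empirical prior.* Suppose that the features include all the indicators and that the estimate uses the empirical rating frequencies as its prior. The additive family is the same for every positive prior, and the empirical frequencies converge to a positive distribution. Changing the prior adds to $J$ a linear function of $\operatorname{avg}q_{ij}$, which varies by only $O(\eta)$ over $\Delta$. Step 6 therefore holds with $J(\hat p)\le J(q)+O(\eta)$, and the conclusion is unchanged.

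## D Moment Condition Proof

*Proof of Theorem 3.* Let $R=\eta^{-1/2}$, and write $a^R=a\min(1,R/\|a\|)$ for radial truncation. Fix vectors $a,b$, and put $F(\theta)=\mathrm{KL}(g_{a-b}\|g_\theta)$. This function is convex and 1-Lipschitz in the $\ell_1$ norm. It satisfies $F(a-b)=0$ and $F(0)\le\ln(1/p_{\min})$.

Suppose that $\|a\|\ge\|b\|$ and $\|a\|>R$, and let $t=R/\|a\|$. Then
$$a^R-b^R=t(a-b)+(tb-b^R),\qquad\|tb-b^R\|\le\|b\|.$$
Convexity and the Lipschitz bound give $F(a^R-b^R)\le\ln(1/p_{\min})+\|b\|$. By symmetry, in all cases,
$$F(a^R-b^R)\le\Big(\ln\frac1{p_{\min}}+\min(\|a\|,\|b\|)\Big)\,I\big(\max(\|a\|,\|b\|)>R\big).$$

With $a=a(u)$ and $b=b(v)$, the expectation of the right side tends to zero by dominated convergence. By Markov's inequality, the additive array $g^R$ with truncated parameters has $D(p\|g^R)\to0$ in probability. Its penalty is at most $6\eta R=6\sqrt\eta$, so Lemma 6 gives
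$$D(p\|\hat p)\le D(p\|g^R)+10\sqrt\eta$$
with high probability.

The final assertion follows from $\min(\|a\|,\|b\|)\le\|a\|^{1/2}\|b\|^{1/2}$ and the independence of users and items. □
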